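\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\re}{\operatorname{real}}
\newcommand{\nF}[1]{\|#1\|_2}
\newcommand{\nO}[1]{\|#1\|_{2\to2}}

\title{Relaxed Maximum Likelihood Activity Detection Can Need\\ Nearly Quadratically Many Receive Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first part of this work compares two estimators for activity detection with $M$ pilot symbols, $S$ active users and $K$ receive antennas. Codewords have unit norm, the noise is white, and all statements concern global minimizers. For an explicit codebook with $M=S+1$ and an explicit set of active users, the non-negative least squares finds that set with $O(\ln S)$ antennas. Thresholding the relaxed maximum likelihood estimator at any fixed level misses almost all active users whenever $S\le K=o(S^2/\ln^2S)$. This happens although the codebook has the signed kernel condition of every order and a dimension-free robustness constant in the Frobenius norm. The example is nearly extremal. Under suitable constant bounds on this robustness constant and on the covariance matrix, and for polynomially many users, the relaxed maximum likelihood estimator needs $M+\min\{S,M\}^2$ antennas in the worst case to reach a constant $\ell_2$ error, up to logarithmic factors. For the non-negative least squares, $M+S$ antennas suffice up to such a factor.

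The second part considers deterministic perturbations of a bounded covariance matrix with operator norm $\delta\le\frac12$. For $\delta\sqrt M\le\frac1{10}$ the dimension factor $M$ in the known error bound for the relaxed maximum likelihood estimator is reduced to $\sqrt M$, which is shown to be optimal. For $\delta\sqrt M\ge\ln^2M$, $S\ge M$ and the same constant bounds as before, the worst-case error is $\exp(\Theta(\delta\sqrt M))$. These results answer two questions of Zarucha, Jung and Caire.
\end{abstract}

\section{Introduction}
Consider $N$ users with codewords $a_1,\dots,a_N\in\C^M$, which form the columns of a codebook $A$. Their large scale fading coefficients form a vector $x\in\R^N_+$ whose at most $S$ non-zero entries belong to the active users. Under Rayleigh fading and white noise, $K$ receive antennas observe independent vectors
\begin{align}\label{eq:model}
y_1,\dots,y_K\sim\mathcal{CN}(0,X),\qquad X:=I+\cA(x),\qquad \cA(z):=\sum_{n=1}^Nz_na_na_n^H .
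\end{align}
Throughout this work $\nF{a_n}=1$ for all $n$. The vector $x$ is estimated from a positive semidefinite approximation $W$ of $X$, usually the sample covariance matrix $W=\frac1K\sum_ky_ky_k^H$. Two estimators are common. The non-negative least squares solves
\begin{align}\label{eq:nnls}
\min_{z\in\R^N_+}\nF{I+\cA(z)-W}
\end{align}
in the Frobenius norm, and the relaxed maximum likelihood estimator solves
\begin{align}\label{eq:ml}
\min_{z\in\R^N_+}F_W(I+\cA(z)),\qquad F_W(Z):=\tr(Z^{-1}W)+\ln\det Z .
\end{align}
For $W=X$ both problems have the same solutions. This work asks whether they also tolerate the same deviations of $W$ from $X$.

\subsection{Prior Work}
The operator $\cA$ has the signed kernel condition of order $S$ if every non-zero real vector in its kernel has more than $S$ negative entries. Zarucha and Jung \cite{NNLR} introduced this condition and showed that it is equivalent to the positivity of a robustness constant $\tau$.

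Zarucha, Jung and Caire \cite{ZJC} proved that the condition also makes \eqref{eq:ml} robust. For bounded $X$, \cite[Theorem~4.5]{ZJC} turns a sufficiently small perturbation of operator norm $\delta$ into an error of order $M\delta/\tau$. The corresponding bound for residual minimization has no factor $M$, and the authors ask whether the dimension can be removed. Their sufficient numbers of antennas for a small error $\epsilon$ are of order $M^2\ln(M)/(\tau\epsilon)^2$ for \eqref{eq:nnls} and $M^4\ln(M)/(\tau\epsilon)^2$ for \eqref{eq:ml}. In \cite[Section~6]{ZJC} they ask whether this gap can be overcome.

Other results do not point to a weakness of \eqref{eq:ml}. Its behavior as $K\to\infty$ is described in \cite{chen}. The finite antenna guarantees for likelihood maximization in \cite{khanna} and \cite[Theorem~1]{fengler} restrict the search to sparse vectors whose non-zero entries are known or lie in a known interval. In the simulations of \cite{fengler}, which use random codebooks, coordinate descent for \eqref{eq:ml} outperforms \eqref{eq:nnls}. A similar observation for linear covariance models is made in \cite{ZUR}.

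\subsection{This Work's Contribution}
It is shown that the gap between the two bounds of \cite{ZJC} can be closed, but that a gap between the two estimators remains. Theorem~\ref{thm:gap} gives a well-conditioned codebook on which \eqref{eq:ml} still fails with an order of $S^2/\ln^2S$ antennas, while \eqref{eq:nnls} detects the active users with an order of $\ln S$ antennas. Theorem~\ref{thm:antennas} shows that, for bounded $X$ and polynomially many users, no well-conditioned codebook is worse for \eqref{eq:ml} by more than logarithmic factors.

It is also shown that the dimension cannot be removed from \cite[Theorem~4.5]{ZJC}. By Theorems~\ref{thm:upper} and~\ref{thm:lower} the correct factor for small perturbations is $\sqrt M$, and for larger perturbations the error can be exponential in $\delta\sqrt M$.

Several known techniques are used. The bounds for \eqref{eq:nnls} follow the self-regularization arguments of \cite{slawski,kueng}. Proposition~\ref{prop:oracle} combines sampling by leverage scores \cite{spielman} with likelihood bounds over countable covers \cite{barroncover,barron}. Comparing the likelihood of the estimate with those of $X$ and $W$, as in Lemma~\ref{lem:div}, is also the approach of \cite[Theorem~3.7]{ZUR} and \cite{ZJC}.

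\subsection{Notation}
Write $[N]:=\{1,\dots,N\}$ and $t_+:=\max\{t,0\}$. For matrices, $\nF{\cdot}$ is the Frobenius norm, $\nO{\cdot}$ is the operator norm and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive absolute constants that may change between occurrences. Following \cite{NNLR}, the robustness constants of order $S\ge1$ are
\begin{align*}
\tau_2(\cA):=\inf_v\frac{\nF{\cA(v)}}{\nF v},\qquad \tau_{2\to2}(\cA):=\inf_v\frac{\nO{\cA(v)}}{\nF v},
\end{align*}
where $v$ ranges over the non-zero vectors in $\R^N$ with at most $S$ negative entries. Note that $\tau_{2\to2}(\cA)\le\tau_2(\cA)\le1$. Problem \eqref{eq:ml} always has a minimizer, since $F_W(I+\cA(z))\ge\ln(1+\|z\|_\infty)$. A minimizer always means a global one.

\section{Main Results}
The following definition collects the assumptions.
\begin{Definition}
Let $\tau>0$. A pair $(A,x)$ is called $(S,\tau,\kappa)$-admissible if the columns of $A$ have unit norm, $x\in\R_+^N$ is $S$-sparse, $\tau_2(\cA)\ge\tau$ at order $S$, and $\nO{X}\le\kappa$.
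\end{Definition}

\subsection{Activity Detection with Finitely Many Antennas}
In this subsection $W$ is the sample covariance matrix of \eqref{eq:model}.

\begin{Theorem}\label{thm:gap}
Let $2\le S<M$ and let $e_0,\dots,e_S$ be distinct standard unit vectors in $\C^M$. Consider the $N=S+\binom S2$ codewords
\begin{align*}
a_i:=e_i\quad(i\in[S]),\qquad a_{ij}:=\frac{e_0+e_i+e_j}{\sqrt3}\quad(1\le i<j\le S),
\end{align*}
and let $x_i:=1$ and $x_{ij}:=0$. Then the following holds true.
\begin{enumerate}
\item $\nO X=2$ and $\nF{\cA(v)}\ge\frac{\sqrt2}3\nF v$ for all $v\in\R^N$. In particular, $\cA$ has the signed kernel condition of every order.
\item If $\epsilon,p\in(0,1)$ and $K\ge C\epsilon^{-2}\ln\frac S{1-p}$, then with probability at least $p$ the minimizer $z$ of \eqref{eq:nnls} obeys $\|z-x\|_\infty\le\epsilon$.
\item For every $\gamma\in(0,1)$ there is a $c_\gamma>0$ such that, if $S\le K\le c_\gamma S^2/\ln^2S$, then with probability at least $1-\frac1S$ every minimizer $z$ of \eqref{eq:ml} obeys
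\begin{align*}
\#\{i\in[S]:z_i\ge\gamma\}\le\gamma S .
\end{align*}
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:gap}.
\end{proof}

The mechanism is the following. Moving power from the active users $i$ and $j$ to the inactive user $ij$ lets the model fit the random entry $W_{ij}$. Doing this for all active users gains an order of $S/\sqrt K$ in the objective. It also puts a power of order $S$ on the pilot symbol $e_0$, where only noise was received. Least squares pays an order of $S^2$ for this, but the likelihood pays only an order of $\ln S$.

The next theorem shows that the example is close to the worst case.

\begin{Theorem}\label{thm:antennas}
For all $\tau\in(0,1]$, $\kappa\ge1$ and $\epsilon,p\in(0,1)$ there is a $C_0>0$ such that the following holds true for every $(S,\tau,\kappa)$-admissible pair.
\begin{enumerate}
\item If $K\ge C_0(M+S)\ln(2N)$, then with probability at least $p$ every minimizer $z$ of \eqref{eq:nnls} obeys $\nF{z-x}\le\epsilon$.
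\item The same conclusion holds for \eqref{eq:ml} if
\begin{align}\label{eq:Kml}
K\ge C_0(M+S^2)\ln(2MN)\qquad\text{or}\qquad K\ge\frac{C\kappa^4}{\tau^2\epsilon^2}M\Big(M+\ln\frac2{1-p}\Big).
\end{align}
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:antennas}.
\end{proof}

The second condition in \eqref{eq:Kml} lowers the $M^4$ of \cite{ZJC} to $M^2$. Thus \eqref{eq:ml} meets the bound that was known for \eqref{eq:nnls}, but it does not meet the better bound in the first statement. The resulting worst-case scaling is stated in Section~\ref{sec:worst}.

\subsection{Robustness of Relaxed Maximum Likelihood Estimation}
In this subsection $W$ is deterministic.

\begin{Theorem}\label{thm:upper}
Let $(A,x)$ be $(S,\tau,\kappa)$-admissible and $\rho>0$. Let $W$ be Hermitian with $\nO{W-X}\le\frac12$ and $\nF{W-X}\le\rho$, and let $z$ be a minimizer of \eqref{eq:ml}.
\begin{enumerate}
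\item If $\rho\le\frac13$, then $\nF{\cA(z-x)}\le5\kappa\rho$, and hence
\begin{align*}
\nF{z-x}\le\frac{5\kappa\rho}{\tau_2(\cA)}\le\frac{5\kappa\rho}{\tau_{2\to2}(\cA)} .
\end{align*}
\item For every $\rho$ one has
\begin{align*}
\nF{z-x}\le\exp\Big(8\sqrt\kappa\,\rho+\frac{2\rho^2}{\sqrt S}+C\ln(2+\rho)\ln\frac{2\kappa M}\tau\Big).
\end{align*}
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

If $\nO{W-X}\le\delta\le\frac12$, one can take $\rho=\delta\sqrt M$. If also $S\ge M$, then $2\rho^2/\sqrt S\le\rho$. With this choice both bounds have matching examples.

\begin{Theorem}\label{thm:lower}
Let $M\ge4$, $S\ge M$, $0<\delta\le\frac12$ and $\rho:=\delta\sqrt M$.
\begin{enumerate}
\item If $\rho\le\frac1{10}$, there are an $(S,(17M)^{-1/2},2)$-admissible pair and a Hermitian $W$ with $\nO{W-X}\le\delta$ such that \eqref{eq:ml} has a unique minimizer $z$, and
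\begin{align*}
\nF{z-x}\ge\frac{\rho}{45\,\tau_{2\to2}(\cA)} .
\end{align*}
\item If $\rho\ge C$, there are an $(S,\frac12,2)$-admissible pair and a Hermitian $W$ with $\nO{W-X}\le\delta$ such that every minimizer $z$ of \eqref{eq:ml} obeys
\begin{align*}
\nF{z-x}\ge\exp(c\rho),
\end{align*}
while the minimizer of \eqref{eq:nnls} has error at most $2\rho$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

Hence the factor $M$ in \cite[Theorem~4.5]{ZJC} can be replaced by $\sqrt M$ and by nothing of smaller order. Moreover, for large $M$, $S\ge M$ and $\delta\sqrt M\ge\ln^2M$, the largest error over all $(S,\frac12,2)$-admissible pairs is $\exp(\Theta(\delta\sqrt M))$.

\section{Proof of Theorem \ref{thm:gap}: The Gap Between the Estimators}\label{sec:gap}
\subsection{Preliminaries}
Three concentration results are required. First, for $t\ge0$ the sample covariance matrix of \eqref{eq:model} obeys
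\begin{align}\label{eq:conc}
\nO{W-X}\le C\nO X\Big(\sqrt{\frac{M+t}K}+\frac{M+t}K\Big)
\end{align}
with probability at least $1-2e^{-t}$. This is \cite[Theorem~4.6.1]{vershynin} applied to the real and imaginary parts of $X^{-1/2}y_k$. It will also be used with $M=1$ and $M=2$ for projections of the $y_k$.

Second, a $\lambda$-Lipschitz function of a real standard normal vector falls more than $t$ below its mean with probability at most $\exp(-t^2/(2\lambda^2))$, see \cite[Theorem~5.6]{BLM}.

Third, let $H$ be a finite sum of independent, centered, Hermitian $M\times M$ matrices of operator norm at most $R$, and let $\nO{\E H^2}\le\sigma^2$. By \cite[Theorem~1.4]{tropp},
\begin{align}\label{eq:bernstein}
\mathbb P\big[\nO H\ge t\big]\le2M\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).
\end{align}

Problem \eqref{eq:nnls} is a projection onto a convex set. Thus every minimizer $z$ and every $z'\in\R^N_+$ satisfy
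\begin{align}\label{eq:proj}
\nF{\cA(z-z')}^2\le\tr\big((W-I-\cA(z'))\,\cA(z-z')\big).
\end{align}
The gradient of $F_W$ is $G(Z):=Z^{-1}-Z^{-1}WZ^{-1}$.

\begin{Lemma}\label{lem:taylor}
Let $\omega\ge1$, $0\preceq W\preceq\omega I$ and $Z,X\succeq I$. Then
\begin{align*}
\nO{G(Z)}\le\omega\qquad\text{and}\qquad\nF{G(Z)-G(X)}\le3\omega\nF{Z^{-1}-X^{-1}} .
\end{align*}
If $\Delta$ is Hermitian and $H:=Z^{-1/2}\Delta Z^{-1/2}$ obeys $\nO H\le\frac12$, then
\begin{align*}
F_W(Z+\Delta)\le F_W(Z)+\tr(G(Z)\Delta)+2\omega\nF H^2 .
\end{align*}
\end{Lemma}
\begin{proof}
$G(Z)$ is a difference of two positive semidefinite matrices of norm at most $\omega$, which gives the first bound. The second follows from
\begin{align*}
Z^{-1}WZ^{-1}-X^{-1}WX^{-1}=(Z^{-1}-X^{-1})WZ^{-1}+X^{-1}W(Z^{-1}-X^{-1}).
\end{align*}
For the last claim use $(I+H)^{-1}\preceq I-H+2H^2$, $\ln\det(I+H)\le\tr H$ and $Z^{-1/2}WZ^{-1/2}\preceq\omega I$.
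\end{proof}

\subsection{An Error Bound for the Inverse Covariance Matrix}
The following bound holds for every codebook. It controls $Z^{-1}$ rather than $Z$, and so it permits a few very large eigenvalues of $Z$. It is used for both the lower and the upper bound on the number of antennas.

\begin{Proposition}\label{prop:oracle}
Let $x\in\R^N_+$, $\nO X\le\kappa$, $\omega\ge1$ and $p\in(0,1)$. Set $L:=\ln\frac{8\omega MN}{1-p}$ and assume $K\ge100L\ln^2(8M)$. With probability at least $p$ the sample covariance matrix $W$ has the following property. If $\nO W\le\omega$, $z$ is a minimizer of \eqref{eq:ml} and $Z:=I+\cA(z)$, then
\begin{align*}
\nF{Z^{-1}-X^{-1}}^2\le256\kappa^2(\nu+1)\sqrt{\frac{\omega L}K},\qquad\text{where }\nu:=\tr(I-Z^{-1}).
\end{align*}
\end{Proposition}
\begin{proof}
Set $q:=\sqrt{\omega K/L}\ge10\ln(8M)$. Let $\mathcal Q$ be the set of matrices $wa_na_n^H$ with $n\in[N]$ and $w$ an integer power of two in $(\frac1{2q},\frac{e^{M\omega}}q]$. Then $\#\mathcal Q\le4\omega MN$. The proof first treats sums of elements of $\mathcal Q$ and then rounds $Z$ to such a sum.

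Fix $Z'\succeq I$ and let $\lambda_m\in(0,\kappa]$ be the eigenvalues of $X^{1/2}Z'^{-1}X^{1/2}$. The likelihood ratio of $Z'$ to $X$ is $\exp(K(F_W(X)-F_W(Z')))$. Integrating its square root gives
\begin{align*}
\E\exp\Big(\frac K2\big(F_W(X)-F_W(Z')\big)\Big)=\prod_{m=1}^M\Big(1-\frac{(1-\lambda_m)^2}{(1+\lambda_m)^2}\Big)^{K/2}\le\exp\Big(-\frac K{8\kappa^2}\nF{Z'^{-1}-X^{-1}}^2\Big).
\end{align*}
Here $1+\lambda_m\le2\kappa$ was used, as well as $\sum_m(1-\lambda_m)^2\ge\nF{Z'^{-1}-X^{-1}}^2$, which follows from $X\succeq I$. Now apply Markov's inequality and a union bound, and note that $\sum_{k\ge0}(\#\mathcal Q)^ke^{-(k+1)L}\le1-p$. With probability at least $p$, for all $k\ge0$ and all $Z'$ such that $Z'-I$ is a sum of $k$ elements of $\mathcal Q$ with repetitions allowed,
\begin{align}\label{eq:union}
\nF{Z'^{-1}-X^{-1}}^2\le4\kappa^2\Big(F_W(Z')-F_W(X)+\frac{2(k+1)L}K\Big).
\end{align}

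Assume this event and $\nO W\le\omega$, and let $z$ be a minimizer. One has $\ln\nO Z\le F_W(Z)\le F_W(I)\le M\omega$. Hence $r_n:=a_n^HZ^{-1}a_n$ lies in $[e^{-M\omega},1]$, and $\sum_nz_nr_n=\nu$. Let $w_n$ be the power of two in $(\frac1{2qr_n},\frac1{qr_n}]$. Round each $z_n/w_n$ independently up or down to an integer $\xi_n$ with $\E\xi_n=z_n/w_n$, and set
\begin{align*}
Z':=I+\sum_n\xi_nw_na_na_n^H,\qquad k:=\sum_n\xi_n,\qquad H:=Z^{-1/2}(Z'-Z)Z^{-1/2}.
\end{align*}
Then $Z'-I$ is a sum of $k$ elements of $\mathcal Q$, and $\E k\le2q\nu$.

One has $H=\sum_n(\xi_n-\E\xi_n)B_n$ with $B_n:=w_nZ^{-1/2}a_na_n^HZ^{-1/2}$ and $\nO{B_n}=w_nr_n\le\frac1q$. The variance of $\xi_n$ is at most $z_n/w_n$, so that
\begin{align*}
\E H^2\preceq\frac1q\sum_n\frac{z_n}{w_n}B_n=\frac1q(I-Z^{-1}).
\end{align*}
Thus $\E\nF H^2\le\nu/q$, and \eqref{eq:bernstein} gives $\mathbb P[\nO H\ge\frac12]\le2Me^{-3q/28}\le\frac14$. Together with two applications of Markov's inequality, this shows that some outcome of the rounding satisfies
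\begin{align*}
k\le8q\nu,\qquad\nF H^2\le\frac{4\nu}q,\qquad\nO H\le\frac12 .
\end{align*}

If $z_n=0$, then $\xi_n=0$. If $z_n>0$, then $a_n^HG(Z)a_n=0$ by optimality. Therefore $\tr(G(Z)(Z'-Z))=0$, and Lemma~\ref{lem:taylor} yields
\begin{align*}
F_W(Z')\le F_W(Z)+\frac{8\omega\nu}q\le F_W(X)+\frac{8\omega\nu}q .
\end{align*}
Further, $\nF{Z'^{-1}-Z^{-1}}\le\nF{(I+H)^{-1}-I}\le2\nF H$. Combining these bounds with \eqref{eq:union} gives
\begin{align*}
\nF{Z^{-1}-X^{-1}}^2\le\frac{32\nu}q+8\kappa^2\Big(\frac{8\omega\nu}q+\frac{2(8q\nu+1)L}K\Big)\le128\kappa^2(\nu+1)\Big(\frac\omega q+\frac{qL}K\Big).
\end{align*}
Inserting $q$ finishes the proof.
\end{proof}

\subsection{Conclusion of Theorem \ref{thm:gap} by an Exchange Argument}
Coordinates on which all codewords vanish only add a constant to $F_W$ and to the squared objective of \eqref{eq:nnls}. Hence one can assume $M=S+1$, with coordinates $0,\dots,S$ and $X=\operatorname{diag}(1,2,\dots,2)$.

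\begin{proof}[Proof of the first statement]
For $\Delta:=\cA(v)$ one has $v_{ij}=3\Delta_{ij}$ and $v_i=\Delta_{ii}-\Delta_{0i}$. Thus
\begin{align*}
\nF v^2\le9\sum_{1\le i<j}\Delta_{ij}^2+2\sum_{i\ge1}(\Delta_{ii}^2+\Delta_{0i}^2)\le\frac92\nF\Delta^2,
\end{align*}
which is the claimed bound.
\end{proof}

\begin{proof}[Proof of the second statement]
Let $\eta$ be the largest modulus of an entry of $W-X$. Applying \eqref{eq:conc} to all principal $2\times2$ submatrices gives $\eta\le\epsilon/21$ with probability at least $p$.

Set $z'_i:=W_{ii}-1\ge0$, $z'_{ij}:=0$ and $u:=z-z'$. The entries of $W-I-\cA(z')$ have modulus at most $\eta$, and its diagonal entries with index in $[S]$ vanish. So \eqref{eq:proj} yields
\begin{align*}
\nF{\cA(u)}^2\le3\eta\sum_{i<j}z_{ij}=9\eta\,\cA(u)_{00}\le9\eta\nF{\cA(u)} .
\end{align*}
By the first statement $\nF u\le20\eta$. Hence $\|z-x\|_\infty\le21\eta\le\epsilon$.
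\end{proof}

\begin{proof}[Proof of the third statement]
The range of $K$ is empty unless $S/\ln^2S\ge1/c_\gamma$. By choosing $c_\gamma$ small one can therefore assume that $S$ is large in terms of $\gamma$. Set $r:=S/\sqrt K$, so that $\ln S\le\sqrt{c_\gamma}\,r$.

Three properties of $W$ are needed. By \eqref{eq:conc} and $K\ge S$ there is an absolute constant $\omega\ge1$ such that
\begin{align}\label{eq:ev1}
\nO W\le\omega\qquad\text{and}\qquad W_{ii}\ge1\text{ for all }i\in[S]
\end{align}
holds except with probability $CSe^{-cS}$. Next apply Proposition~\ref{prop:oracle} with $p=1-\frac1{2S}$. Its condition on $K$ holds for large $S$, since $L\le C\ln S$. As $\nu\le S+1$, outside a further event of probability at most $\frac1{2S}$ every minimizer satisfies
\begin{align}\label{eq:ev2}
\beta:=\nF{Z^{-1}-X^{-1}}\le C\big(r\sqrt{\ln S}\big)^{1/2}\le Cc_\gamma^{1/4}r .
\end{align}
The third property is that, with $m:=\lceil\gamma S/3\rceil$,
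\begin{align}\label{eq:ev3}
\sum_{i\in T}\sum_{j\in T'}(\re W_{ij})_+\ge\frac{m^2}{4\sqrt K}\qquad\text{for all disjoint }T,T'\subset[S]\text{ of size }m .
\end{align}

To prove \eqref{eq:ev3}, fix $T$ and $T'$. Let $Y_T$ and $Y_{T'}$ consist of the corresponding rows of $(y_1,\dots,y_K)$. These two matrices are independent, and the real and imaginary parts of their entries are independent standard normal variables. Condition on a value of $Y_T$ with $\nO{Y_T}^2\le\omega K$ and $W_{ii}\ge1$ for $i\in T$. Both conditions follow from \eqref{eq:ev1}. Then $\re W_{ij}$ is centered normal with variance $W_{ii}/K$, so the sum in \eqref{eq:ev3} has mean at least $m^2/\sqrt{2\pi K}\ge\frac38m^2/\sqrt K$. By the Cauchy--Schwarz inequality the sum is a Lipschitz function of $Y_{T'}$ with constant $m\nO{Y_T}/K\le m\sqrt{\omega/K}$. Hence it violates the bound with probability at most $\exp(-m^2/(128\omega))$. There are at most $3^S$ pairs $(T,T')$. For large $S$ the properties \eqref{eq:ev1}, \eqref{eq:ev2} and \eqref{eq:ev3} thus hold together with probability at least $1-\frac1S$.

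Assume that they hold, and suppose that a minimizer $z$ has more than $\gamma S$ entries $z_i\ge\gamma$. Since $2m\le\gamma S$ for large $S$, there are disjoint sets $T,T'$ of $m$ such indices each. Let $\Gamma$ be the graph whose edges are the pairs of $i\in T$ and $j\in T'$ with $\re W_{ij}>0$. Denote its number of edges by $g\ge1$, its adjacency matrix by $B\in\R^{M\times M}$ and its vector of degrees by $d\in\R^M$. Note that $\nF B\le S$, $d_i\le S$ and $\nF d^2\le2gS$.

Let $t:=\frac\gamma{6S}$. Increase the coefficient of $a_{ij}$ by $3t$ for every edge of $\Gamma$, and decrease every $z_i$ by $td_i$. The new vector is feasible because $td_i\le\gamma$. Its covariance matrix is
\begin{align*}
Z+t\big(B+ge_0e_0^H+e_0d^H+de_0^H\big)=Z+\Delta+ww^H,
\end{align*}
where
\begin{align*}
\Delta:=tB-\frac tgdd^H,\qquad w:=\sqrt{\frac tg}\,(ge_0+d).
\end{align*}
One has $\nF{tB}\le\frac16$ and $\frac tg\nF d^2\le\frac13$. Hence $\nF\Delta\le\frac12$, $Z+\Delta\succeq\frac12I$ and $\nF w^2\le S$.

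Adding $ww^H$ to $Z+\Delta$ does not increase the trace term of $F_W$, and it increases $\ln\det$ by at most $\ln(1+2S)$. By Lemma~\ref{lem:taylor}, the second order term of $\Delta$ and the first order term of $\frac tgdd^H$ each contribute at most $\omega/2$, and replacing $G(Z)$ by $G(X)$ in the first order term of $tB$ costs at most $\omega\beta/2$. Therefore
\begin{align*}
F_W(Z+\Delta+ww^H)-F_W(Z)\le t\tr(G(X)B)+\omega\beta+\omega+\ln(1+2S).
\end{align*}
For distinct $i,j\in[S]$ one has $G(X)_{ij}=-\frac14W_{ij}$, so \eqref{eq:ev3} gives
\begin{align*}
t\tr(G(X)B)\le-\frac t2\cdot\frac{m^2}{4\sqrt K}\le-\frac{\gamma^3}{432}r .
\end{align*}
By \eqref{eq:ev2} and $\ln S\le\sqrt{c_\gamma}\,r$, the remaining terms sum to at most $Cc_\gamma^{1/4}r$. For small $c_\gamma$ the objective has strictly decreased, which contradicts the optimality of $z$.
\end{proof}

\section{Proof of Theorem \ref{thm:antennas}: Sufficient Numbers of Antennas}\label{sec:antennas}
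\begin{proof}[Proof of the first statement]
Let $v:=z-x$ and $\eta:=\max_n|a_n^H(W-X)a_n|$. By \eqref{eq:proj} with $z'=x$ one has $\nF{\cA(v)}^2\le\eta\|v\|_1$. The vector $v$ has at most $S$ negative entries, and its entries sum to $\tr\cA(v)$. Hence
\begin{align*}
\|v\|_1\le\tr\cA(v)+2\sqrt S\nF v\le\big(\sqrt M+2\sqrt S/\tau\big)\nF{\cA(v)} .
\end{align*}
It follows that $\nF v\le\eta(\sqrt M+2\sqrt S/\tau)/\tau$. Apply \eqref{eq:conc} in dimension one to each $a_n$ and take a union bound. If $C_0$ is large, the right hand side is at most $\epsilon$ with probability at least $p$.
\end{proof}

\begin{proof}[Proof of the second statement]
Assume the first condition in \eqref{eq:Kml} with $C_0$ large. By \eqref{eq:conc}, $\nO W\le\omega:=2\kappa$ with probability at least $\frac{1+p}2$. Since $\ln^2(8M)\le5M$, Proposition~\ref{prop:oracle} applies with $\frac{1+p}2$ in place of $p$. Assume both events, and set
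\begin{align*}
\beta:=\nF{Z^{-1}-X^{-1}},\qquad\alpha:=256\kappa^2\sqrt{\omega L/K} .
\end{align*}
The matrix $I-X^{-1}$ has rank at most $S$ and norm at most one, so $\nu\le S+\sqrt M\beta$. Thus $\beta^2\le\alpha(S+1+\sqrt M\beta)$, which implies
\begin{align*}
\beta^2\le2\alpha(S+1)+\alpha^2M .
\end{align*}
For large $C_0$ this gives $\beta\le\tau\epsilon/(2\kappa^2)\le1/(2\kappa)$. Then $Z^{-1}\succeq\frac1{2\kappa}I$, and so
\begin{align*}
\tau\nF{z-x}\le\nF{Z(X^{-1}-Z^{-1})X}\le2\kappa^2\beta\le\tau\epsilon .
\end{align*}

Under the second condition in \eqref{eq:Kml}, the bound \eqref{eq:conc} gives $\nF{W-X}\le\sqrt M\nO{W-X}\le\tau\epsilon/(5\kappa)$ with probability at least $p$. The claim follows from the first statement of Theorem~\ref{thm:upper}, which is proven next.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}: Robustness Bounds}\label{sec:upper}
\subsection{Small Perturbations}
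For positive definite $Z$ and $W$ let $\mu_1\ge\dots\ge\mu_M$ be the eigenvalues of $W^{-1/2}ZW^{-1/2}$, and set
\begin{align*}
D(Z,W):=F_W(Z)-F_W(W)=\sum_{m=1}^M\psi(\mu_m),\qquad\psi(\mu):=\frac1\mu-1+\ln\mu\ge0 .
\end{align*}

\begin{Lemma}\label{lem:div}
If $D(Z,W)\le\frac18$, then $\nF{Z-W}^2\le8\nO W^2D(Z,W)$. If $X\succeq I$ and $\nO{W-X}\le\frac12$, then $D(X,W)\le\nF{W-X}^2$.
\end{Lemma}
\begin{proof}
One has
\begin{align*}
\psi(\mu)=\int_1^\mu\frac{t-1}{t^2}\,dt\ge\frac{(\mu-1)^2}{2\max\{1,\mu\}^2}.
\end{align*}
So $\psi(\mu)\le\frac18$ implies $\mu\le2$ and then $(\mu-1)^2\le8\psi(\mu)$. The first claim follows from $\nF{Z-W}^2\le\nO W^2\sum_m(\mu_m-1)^2$.

For the second claim let $1+u_m$ be the eigenvalues of $X^{-1/2}WX^{-1/2}$. Then $|u_m|\le\frac12$, and therefore $D(X,W)=\sum_m(u_m-\ln(1+u_m))\le\sum_mu_m^2\le\nF{W-X}^2$.
\end{proof}

\begin{proof}[Proof of the first statement]
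Let $Z:=I+\cA(z)$. For every $\rho$, optimality and Lemma~\ref{lem:div} give
\begin{align}\label{eq:budget}
D(Z,W)\le D(X,W)\le\rho^2 .
\end{align}
If $\rho\le\frac13$, the same lemma yields $\nF{Z-X}\le\sqrt8(\kappa+\frac13)\rho+\rho\le5\kappa\rho$.
\end{proof}

\subsection{Large Perturbations}
The bound \eqref{eq:budget} alone allows an eigenvalue of $Z$ of order $\exp(\rho^2)$. To improve on this, it is shown that only few codewords can be responsible for the largest eigenvalues.

\begin{Lemma}\label{lem:subspace}
Let $\tau_2(\cA)\ge\tau$ at order $S$, and let $U\subset\C^M$ be a subspace of dimension $d$ with $d^2\le S$. Then at most $2d^2$ codewords have distance less than $\tau/2$ from $U$.
\end{Lemma}
\begin{proof}
For $d=0$ this holds because $\tau\le1$. Let $d\ge1$, let $P$ be the orthogonal projector onto $U$, and suppose that $J$ is a set of $2d^2$ such indices. For $n\in J$ one has
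\begin{align*}
\nF{a_na_n^H-Pa_na_n^HP}^2=1-\nF{Pa_n}^4<\frac{\tau^2}2 .
\end{align*}
Hence the map $v\mapsto\cA(v)-P\cA(v)P$ on $\R^J$ has squared Hilbert--Schmidt norm less than $d^2\tau^2$. The Hermitian operators on $U$ form a real space of dimension $d^2$, so the kernel of $v\mapsto P\cA(v)P$ contains $d^2$ orthonormal vectors. One of them obeys $\nF{\cA(v)}<\tau$. This is a contradiction, since $v$ or $-v$ has at most $d^2\le S$ negative entries.
\end{proof}

\begin{proof}[Proof of the second statement]
Let $\zeta_1\ge\dots\ge\zeta_M$ be the eigenvalues of $Z$. Set $\omega:=2\kappa\ge\nO W$, $\Lambda:=\ln(5M^2/\tau^2)$ and
\begin{align*}
h(s):=\sum_{m=1}^M(\ln\zeta_m-s)_+,\qquad d(s):=\#\{m:\zeta_m>e^s\}.
\end{align*}
Since $\mu_m\ge\zeta_m/\omega$ and $\psi(\mu)\ge(\ln\mu-1)_+$, the bound \eqref{eq:budget} gives $h(1+\ln\omega)\le\rho^2$. The main step is to show that
\begin{align}\label{eq:remove}
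h(s+\Lambda)\le2\omega\,d(s)^2\qquad\text{whenever }s\ge0\text{ and }d(s)^2\le S .
\end{align}

By Carath\'eodory's theorem, $Z=I+\cA(\tilde z)$ for some $\tilde z\in\R_+^N$ with at most $M^2$ non-zero entries. Let $U$ be spanned by the eigenvectors of $Z$ with eigenvalue above $e^s$. Compressing $\tilde z_na_na_n^H\preceq Z$ to $U^\perp$ gives $\tilde z_n\operatorname{dist}(a_n,U)^2\le e^s$. By Lemma~\ref{lem:subspace}, at most $2d(s)^2$ entries of $\tilde z$ exceed $4e^s/\tau^2$. Set these entries to zero and call the resulting covariance matrix $Z'$. Then $I\preceq Z'\preceq Z$ and $\nO{Z'}\le e^{s+\Lambda}$. So the $m$-th largest eigenvalue of $Z'$ is at most $\min\{\zeta_m,e^{s+\Lambda}\}$. Together with $F_W(Z)\le F_W(Z')$ this yields
\begin{align*}
h(s+\Lambda)\le\ln\det Z-\ln\det Z'\le\tr\big((Z'^{-1}-Z^{-1})W\big).
\end{align*}
The matrix $Z'^{-1}-Z^{-1}$ lies between $0$ and $I$ and has rank at most $2d(s)^2$. This proves \eqref{eq:remove}.

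Now suppose that $h(s)\le b$ for some $s\ge0$ and $b>0$, and set $t:=\sqrt{8\omega b}+b/\sqrt S$. Then $d(s+t)\le b/t\le\sqrt S$, and \eqref{eq:remove} gives $h(s+t+\Lambda)\le b/4$. Start with $s=1+\ln\omega$ and $b=\rho^2$, and repeat this step $k:=\lceil\log_2(1+\rho)\rceil$ times. Summing two geometric series shows that $h(s^*)\le1$ for
\begin{align*}
s^*:=1+\ln\omega+8\sqrt\kappa\,\rho+\frac{2\rho^2}{\sqrt S}+k\Lambda .
\end{align*}
Hence $\ln\zeta_1\le s^*+1$. The claim follows from $\nF{z-x}\le\|z\|_1+\|x\|_1\le\tr Z+\tr X\le M(\zeta_1+\kappa)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}: Optimality of the Robustness Bounds}\label{sec:lower}
Both examples may use fewer than $M$ coordinates. On the remaining ones all codewords vanish and $W=X=I$. This changes neither the minimizers nor the robustness constants.

\subsection{Small Perturbations}
\begin{proof}[Proof of the first statement]
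Let $m$ be the largest even integer with $m\le M$, and work in $\C^m$. Set $h:=(m-2)^{-1/2}$ and
\begin{align*}
B:=\operatorname{diag}(1,-1,h,-h,\dots,h,-h),\qquad R:=\big(I+\tfrac12B\big)^{1/2}.
\end{align*}
For $k,l\in[m]$ let $f_k(l):=m^{-1/2}e^{2\pi ikl/m}$ and $g_k(l):=e^{\pi il^2/m}f_k(l)$. Both families are orthonormal bases whose entries have modulus $m^{-1/2}$. For even $m$ the sequence $e^{\pi il^2/m}$ is $m$-periodic and orthogonal to its non-trivial cyclic shifts \cite{chu}, which means that $|f_k^Hg_{k'}|^2=1/m$ for all $k,k'$. The codebook consists of the $2m$ vectors $Rf_k$ and $g_k$. They have unit norm since $\tr B=0$.

To bound the robustness constant, let $v,v'\in\R^m$ be coefficients of the two families, with means $\bar v,\bar v'$. The matrices $V:=\sum_k(v_k-\bar v)f_kf_k^H$ and $V':=\sum_k(v'_k-\bar v')g_kg_k^H$ have zero diagonal and satisfy $\tr(VV')=0$. One has
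\begin{align*}
\Delta:=\cA(v,v')=(\bar v+\bar v')I+\tfrac12\bar vB+RVR+V' .
\end{align*}
The first two diagonal entries give $|\bar v|\le2\nO\Delta$ and $|\bar v'|\le3\nO\Delta$. Since $\nF{RVR-V}\le\frac12\nF V$, the off-diagonal entries give $\nF V^2+\nF{V'}^2\le4\nF\Delta^2\le4m\nO\Delta^2$. Thus
\begin{align*}
\nF v^2+\nF{v'}^2=m(\bar v^2+\bar v'^2)+\nF V^2+\nF{V'}^2\le17m\nO\Delta^2 .
\end{align*}
So $\cA$ is injective on $\R^{2m}$, and $\tau_{2\to2}(\cA)\ge(17m)^{-1/2}$ at every order.

Let $x$ be $0$ on the first family and $1$ on the second, so that $X=2I$. Set $t:=\delta/(14h)\le\frac1{140}$. Let $z$ be $2t$ on the first family and $1-2t$ on the second, so that $Z=I+\cA(z)=2I+tB$. Define a diagonal matrix $G$ by
\begin{align*}
G_{11}:=\frac t{(2+t)^2},\qquad G_{22}:=-\frac t{(2-t)^2},\qquad G_{ll}:=-h^2(G_{11}+G_{22})-(G_{11}-G_{22})B_{ll}\quad(l\ge3),
\end{align*}
and set $W:=Z-ZGZ$. Then $W_{11}=W_{22}=2$. For $l\ge3$ one has $|G_{ll}|\le2th$, and hence $|W_{ll}-2|\le14th=\delta$. Thus $\nO{W-X}\le\delta$.

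By construction $G$ is the gradient of $F_W$ at $Z$, and $\tr G=\tr(GB)=0$. Hence $a^HGa=0$ for every codeword $a$. Let $\hat Z$ be the covariance matrix of any minimizer. Theorem~\ref{thm:upper} gives $\nO{\hat Z-X}\le10\rho\le1$, so both $Z$ and $\hat Z$ lie in the convex set $\{Q:0\prec Q\prec2W\}$. On this set $F_W$ is strictly convex, as in \cite[Proposition~3.1]{ZUR}, because its second derivative in a direction $H\ne0$ is $\tr(Q^{-1}HQ^{-1}HQ^{-1}(2W-Q))>0$. The derivative at $Z$ in the direction $\hat Z-Z$ vanishes, and so $\hat Z=Z$. By injectivity $z$ is the unique minimizer. Finally, $m-2\ge\frac25M$ gives
\begin{align*}
\nF{z-x}=2t\sqrt{2m}\ge\frac t{2\tau_{2\to2}(\cA)}=\frac{\delta\sqrt{m-2}}{28\,\tau_{2\to2}(\cA)}\ge\frac\rho{45\,\tau_{2\to2}(\cA)},
\end{align*}
which is the claim.
\end{proof}

\subsection{Large Perturbations}
The example has about $d^2/2$ inactive users whose codewords lie very close to a subspace of dimension $d$. Giving them a huge power $\eta^{-2}$ gains an order of $d^2$ in the objective and costs only an order of $d\ln(d/\eta)$.

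\begin{proof}[Proof of the second statement]
Set
\begin{align*}
\ell:=\lceil\delta^{-2}\rceil\ge4,\qquad d:=\lfloor\rho\rfloor,\qquad n:=\binom d2,\qquad\eta^2:=en\exp\Big(-\frac{d-1}{256}\Big).
\end{align*}
For $\rho\ge C$ one has $\eta\le\frac12$. Further, $d+n(\ell+1)\le\frac14M+\frac34d^2\delta^{-2}\le M$. One can therefore choose $d$ coordinates with unit vectors $e_1,\dots,e_d$ and, for every pair $i<j$ in $[d]$, a separate block of $\ell+1$ further coordinates. Let $u_{ij}$ be the first unit vector of this block.

Let $f_0,\dots,f_\ell$ be the Fourier basis of $\C^{\ell+1}$, $T:=\operatorname{diag}(1,\delta,\dots,\delta)$ and $\sigma^2:=\tr(T)/(\ell+1)$. Each block carries the $\ell+1$ unit norm codewords $\sigma^{-1}T^{1/2}f_l$, and $x$ equals $\sigma^2$ on them. In addition there are the codewords
\begin{align*}
a_{ij}:=\sqrt{1-\eta^2}\,p_{ij}+\eta u_{ij},\qquad p_{ij}:=\frac{e_i+e_j}{\sqrt2},
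\end{align*}
with $x_{ij}:=0$. Then $x$ is $M$-sparse, $X$ equals $I+T$ on each block, and $\nO X=2$. The matrix $W:=I+\sum_{i<j}u_{ij}u_{ij}^H$ obeys $\nO{W-X}=\delta$.

At first the robustness constant is bounded. Let $v\in\R^N$. The entries $(i,j)$ and $(j,i)$ of $\cA(v)$ equal $\frac12(1-\eta^2)v_{ij}$, so their squares sum to at least $\frac14v_{ij}^2$. For the coefficients $v_0,\dots,v_\ell$ of one block, the matrix $\sum_lv_lf_lf_l^H$ is circulant with squared Frobenius norm $\sum_lv_l^2$. Its last $\ell$ rows and columns carry a fraction of at least $1-\frac2{\ell+1}\ge\frac35$ of this. They appear in $\cA(v)$ with the factor $\delta/\sigma^2\ge\frac{\ell\delta}{1+\ell\delta}\ge\frac23$, and no other codewords contribute to these entries. Since $\frac35\cdot\frac49\ge\frac14$, one gets $\nF{\cA(v)}\ge\frac12\nF v$. So the pair is $(S,\frac12,2)$-admissible. By \eqref{eq:proj}, the error of \eqref{eq:nnls} is at most $2\nF{W-X}\le2\rho$.

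Next a lower bound on the objective is derived. Let $z\in\R_+^N$ and $Z:=I+\cA(z)$, and let $Z_0$ arise from $Z$ by replacing every $a_{ij}$ with $p_{ij}$. Both $Z_0$ and $W$ are block diagonal. On each of the $n$ blocks the diagonal of $Z_0-W$ has the form $(t-1,t\delta,\dots,t\delta)$, whose squared norm is at least $(t-1)^2+t^2\ge\frac12$. By Lemma~\ref{lem:div} and $\nO W=2$, each block contributes at least $\frac1{64}$ to $D(Z_0,W)$. The non-zero eigenvalues of $a_{ij}a_{ij}^H-p_{ij}p_{ij}^H$ are $\pm\eta$, and by Lemma~\ref{lem:taylor} the gradient of $F_W$ has operator norm at most $2$ between $Z_0$ and $Z$. Hence
\begin{align}\label{eq:low}
D(Z,W)\ge\frac n{64}-4\eta\sum_{i<j}z_{ij}.
\end{align}

Now consider the vector $z^*$ with $z^*_{ij}=\eta^{-2}$ and all other entries zero. Let $P$ and $U$ be the matrices with columns $p_{ij}$ and $u_{ij}$, and let $V:=\sqrt{\eta^{-2}-1}\,P+U$. Then $Z^*:=I+\cA(z^*)=I+VV^H$ and $W=I+UU^H$. Since $P$ has rank at most $d$ and $\nO P^2\le n$,
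\begin{align*}
\det Z^*=\det\big(2I+(\eta^{-2}-1)P^HP\big)\le2^n(n\eta^{-2})^d=(n\eta^{-2})^d\det W .
\end{align*}
Let $\Pi$ be the orthogonal projector onto $\ker P$. Then $V\Pi=U\Pi$, so $Z^*\succeq I+U\Pi U^H$ and $W\preceq Z^*+U(I-\Pi)U^H$. It follows that $\tr((Z^*)^{-1}W)\le M+d$, and thus
\begin{align*}
D(Z^*,W)\le d\ln(en\eta^{-2})=\frac n{128}.
\end{align*}
Every minimizer $z$ satisfies $D(Z,W)\le D(Z^*,W)$. By \eqref{eq:low} it has an entry $z_{ij}\ge1/(512\eta)$, and this is at least $\exp(c\rho)$ for $\rho\ge C$.
\end{proof}

\section{Worst-Case Number of Receive Antennas}\label{sec:worst}
Fix $a\ge2$, and consider all $(S,\frac25,2)$-admissible pairs with $M$ pilot symbols and $N\le M^a$ users. Let $K_{\mathrm{ML}}(M,S)$ be the least $K_0$ such that, for every such pair and every $K\ge K_0$, with probability at least $\frac12$ all minimizers of \eqref{eq:ml} obey $\nF{z-x}\le\frac12$. Define $K_{\mathrm{NNLS}}(M,S)$ in the same way for \eqref{eq:nnls}.

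\begin{Corollary}
There is a $C_a>0$, depending only on $a$, such that for all $M\ge C$, $S\ge1$ and $s:=\min\{S,M\}$,
\begin{align*}
c\Big(M+\frac{s^2}{\ln^2M}\Big)&\le K_{\mathrm{ML}}(M,S)\le C_a(M+s^2)\ln M,\\
cM&\le K_{\mathrm{NNLS}}(M,S)\le C_a(M+S)\ln M .
\end{align*}
\end{Corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:antennas}.

For the lower bound $cM$ take $A=I$ and $x=0$. Both estimators return $z_m=(W_{mm}-1)_+$. The probability of $W_{mm}\ge1+K^{-1/2}$ is positive for every $K$, and it has a positive limit by the central limit theorem. So it is at least some absolute constant $c_1>0$. The $W_{mm}$ are independent. For large $M$ one therefore has $\nF z^2\ge c_1M/(2K)$ with probability above $\frac12$, and both estimators fail for $K\le c_1M$.

This also proves the lower bound for $K_{\mathrm{ML}}$ when $s$ is below an absolute constant. Otherwise apply the third statement of Theorem~\ref{thm:gap} with $\gamma=\frac12$ and $\min\{S,M-1\}$ active users.
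\end{proof}

For $S=M$ the relaxed maximum likelihood estimator thus needs $M^2$ antennas in the worst case and the non-negative least squares needs $M$, both up to logarithmic factors. These lower bounds use specially chosen codebooks, and their constants have not been optimized. They make no claim about random codebooks, or about the stationary point that a particular algorithm reaches. They show that a guarantee for \eqref{eq:ml} as strong as the one for \eqref{eq:nnls} must use more about the codebook than the signed kernel condition and its robustness constant.

\end{document}
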